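\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eq}{\mathrm{eq}}

\title[Optimal observation times for Bessel processes]{Martingale estimating functions for Bessel processes with optimal observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the index $\vartheta>-1$ of a Bessel process from $n$ observations of its ergodic modification in a window of length $n\Delta$, where each observation time may depend on the earlier observations. We determine the smallest asymptotic variance over all estimators and all such sampling schemes, and we attain it without knowing $\vartheta$. For every $\vartheta$ and $\Delta$ it is strictly smaller than the variance obtained by Hufnagel and Woerner, and also strictly smaller than the efficiency bound for equidistant observations. No deterministic scheme attains it. For $\vartheta\le0$ the gain is unbounded as $\Delta\to0$, and for $\vartheta<0$ an explicit estimator converges at rate $\sqrt n$ however slowly the window grows. The proof rests on an inequality for derivatives of the modified Bessel function with respect to its order.
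\end{abstract}

\maketitle

\section{Introduction}
The precision of an estimator for a discretely observed diffusion depends on the estimating function and on the observation times. The theory of martingale estimating functions, cf.\ \cite{BS,KS}, optimises the former for given times, and at best it reaches the precision of the likelihood. Any further gain has to come from the times.

In this paper we solve the joint problem for the index $\vartheta>-1$ of a Bessel process $Y$, that is, of the non-negative process given by
\begin{align*}
\diff Y_t^2=2Y_t\diff B_t+(2\vartheta+2)\diff t,\qquad Y_0=x_0>0,
\end{align*}
with a Brownian motion $B$. Hufnagel and Woerner \cite{HW} fix $\alpha>0$ and pass to the ergodic process
\begin{align}\label{eq:X}
X_t=e^{-\alpha t}\,Y_{(e^{2\alpha t}-1)/(2\alpha)} .
\end{align}
From $X_\Delta,\dots,X_{n\Delta}$ they build an explicit estimator, and for $\vartheta>-\frac12$ they show that it is consistent and asymptotically normal with rate $\sqrt n$ and variance $(\vartheta+1)\coth(\alpha\Delta)$, cf.\ \cite[Theorem 3.1]{HW}. They reduce this variance by optimal weights and by a second eigenfunction. Since $X^2$ is a Cox--Ingersoll--Ross process, the limit of such refinements is known. Local asymptotic normality for fixed $\Delta$ was proved in \cite{OR}, and without the Feller condition in \cite{AP}. It gives an efficiency bound $\sigma^2_{\eq}$ for equidistant data. For $\Delta\to0$ see \cite{BKT,CHM}, and \cite{Ning} for all $\vartheta>0$.

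We keep the number $n$ of observations and the window $[0,n\Delta]$, but we choose each observation time on the basis of the values already seen. The path is not monitored in between. Our main result, Theorem \ref{theo:main}, shows that the optimal waiting time after observing the value $x$ is
\begin{align*}
\frac1{2\alpha}\log\Big(1+\frac{\alpha x^2}{\lambda^*}\Big),\quad\text{where}\quad
\int_0^\infty e^{-\lambda^* s}\,\frac{1-(1-s)^\vartheta 1_{\{s<1\}}}{s}\diff s=2\alpha\Delta .
\end{align*}
The unknown $\lambda^*$ can be estimated from a short pilot sample without loss. With these times the explicit estimator of \cite{HW} has asymptotic variance $\widetilde\sigma_*^2=\vartheta+1+2\lambda^*$. The score function gives a variance $\sigma_*^2$ which no scheme and no estimator can improve in the local minimax sense. For all $\vartheta>-1$ and $\Delta>0$ we have
\begin{align}\label{eq:order}
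\sigma_*^2<\sigma^2_{\eq}<(\vartheta+1)\coth(\alpha\Delta),\qquad
\sigma_*^2<\widetilde\sigma_*^2<(\vartheta+1)\coth(\alpha\Delta).
\end{align}
As $\Delta\to0$, the variance in \cite{HW} grows like $1/\Delta$. In contrast, $\sigma_*^2$ and $\widetilde\sigma^2_*$ grow logarithmically if $\vartheta=0$ and stay bounded if $\vartheta<0$. We also characterise all optimal schemes, and for arbitrary schemes we give a necessary and sufficient condition for consistent estimation.

The closest work on the choice of times that we know of is \cite{JH}, where the Fisher information of a diffusion is maximised over adaptive observation times by a numerical dynamic program. Inference from randomly timed observations is studied in \cite{AM,DG}, and from stopping times at high frequency on a fixed horizon in \cite{GS}. Our waiting rule is a discrete relative of Lamperti's time change \cite{La}, and inserting a pilot estimate into a locally optimal design in the sense of \cite{Ch} is a classical device. The new point is that the optimisation over all adaptive schemes can be solved exactly.

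Section 2 provides the facts on the transition law which we need, and Section 3 treats estimation under an arbitrary scheme. In Section 4 we compare the information in an observation with the time it consumes, and Section 5 contains the optimal scheme and the lower bound.

\section{Basic results on Bessel processes and sampling schemes}
We write $\nu=\vartheta+1$ and denote by $P_\vartheta$ the law of $X$ and by $\psi$ the digamma function. Constants $C$ may depend on the model parameters, but not on $n$ or on the variables $\lambda$ and $w$ below.

For $\lambda>0$ let $N$ be Poisson distributed with mean $\lambda$, and given $N$ let $Z$ be gamma distributed with shape $\nu+N$ and scale one. We write $\E_\lambda$ for the expectation and put $W=\lambda Z$. The variable $Z$ has mean $\nu+\lambda$, variance $\nu+2\lambda$ and density
\begin{align*}
p_\vartheta(\lambda,z)=e^{-\lambda-z}z^\vartheta S_\vartheta(\lambda z),\qquad
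S_\vartheta(w)=\sum_{k=0}^\infty\frac{w^k}{k!\,\Gamma(\nu+k)}=w^{-\vartheta/2}I_\vartheta(2\sqrt w),
\end{align*}
where $I_\vartheta$ is the modified Bessel function. This is the density of $Y_t^2/(2t)$ for $\lambda=x_0^2/(2t)$, cf.\ \cite[Chapter XI]{RY}.

A \emph{sampling scheme} of size $n$ consists of finite times $0=\tau_0<\tau_1<\dots<\tau_n$ such that $\tau_i$ is a prescribed Borel function of $X_{\tau_1},\dots,X_{\tau_{i-1}}$. We put $\cF_i=\sigma(X_{\tau_1},\dots,X_{\tau_i})$, $\delta_i=\tau_i-\tau_{i-1}$ and
\begin{align*}
\Lambda_i=\frac{\alpha X_{\tau_{i-1}}^2}{e^{2\alpha\delta_i}-1},\qquad
Z_i=\frac{\alpha X_{\tau_i}^2}{1-e^{-2\alpha\delta_i}},\qquad
V_i=\alpha e^{2\alpha\tau_i}X_{\tau_i}^2 .
\end{align*}
By \eqref{eq:X} and the strong Markov property, $Z_i$ has conditional density $p_\vartheta(\Lambda_i,\cdot)$ given $\cF_{i-1}$. In particular, all observations are almost surely positive. Choosing $\delta_i$ is therefore the same as choosing an $\cF_{i-1}$-measurable $\Lambda_i\in(0,\infty)$. The definitions give
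\begin{align}\label{eq:clock}
\frac{V_i}{V_{i-1}}=\frac{Z_i}{\Lambda_i},\qquad
e^{2\alpha\tau_i}-e^{2\alpha\tau_{i-1}}=\frac{V_{i-1}}{\Lambda_i}.
\end{align}

The score, the observed information and the Fisher information of one step are
\begin{gather*}
g_\vartheta(\lambda,z)=\log z+\partial_\vartheta\log S_\vartheta(\lambda z),\qquad
j_\vartheta(w)=-\partial_\vartheta^2\log S_\vartheta(w),\\
F_\vartheta(\lambda)=\E_\lambda g_\vartheta(\lambda,Z)^2=\E_\lambda j_\vartheta(W).
\end{gather*}
Here $\E_\lambda g_\vartheta(\lambda,Z)=0$. Differentiation under the integral is allowed because, by \eqref{eq:derivatives} below, $j_\vartheta$ is bounded and $\partial_\vartheta\log S_\vartheta(w)$ grows at most logarithmically in $w$, locally uniformly in $\vartheta$. The density of $W$ is
\begin{align}\label{eq:expfam}
\lambda^{-\nu}e^{-\lambda}\,w^\vartheta S_\vartheta(w)\,e^{-w/\lambda},\qquad w>0.
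\end{align}
For fixed $\vartheta$ this is an exponential family. Hence, if $f(W)$ is integrable for all $\lambda$, then
\begin{align}\label{eq:cov}
\frac{\mathrm d}{\mathrm d\lambda}\E_\lambda f(W)=\lambda^{-2}\Cov_\lambda(f(W),W).
\end{align}

\begin{lemma}\label{lem:F}
Let $\vartheta>-1$.
\begin{itemize}
\item[(i)] We have $j_\vartheta(w)>0$ and $\partial_wj_\vartheta(w)<0$ for all $w>0$.
\item[(ii)] We have $F_\vartheta'<0$ and
\begin{align*}
\frac1{\nu+2\lambda}<F_\vartheta(\lambda)\le\E_\lambda\psi'(\nu+2N)\le\min\Big\{\psi'(\nu),\frac1{2\lambda}+\frac C{\lambda^2}\Big\}.
\end{align*}
\item[(iii)] We have $\Var_\lambda(\log Z)\le C$. For every compact interval $\Theta\subset(-1,\infty)$ containing $\vartheta$ there is a constant $C$ with
\begin{align*}
\E_\lambda\Big[g_\vartheta(\lambda,Z)^4+j_\vartheta(W)^2+\sup_{\theta\in\Theta}\big(j_\theta(W)+|\partial_\theta j_\theta(W)|\big)\Big]\le CF_\vartheta(\lambda).
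\end{align*}
\end{itemize}
\end{lemma}
The positivity in (i) is the known log-concavity of $I_\vartheta$ in its order, cf.\ \cite{Ba}. We derive it from the classical product formula for Bessel functions, which also yields the other bounds.

\begin{proof}
Let $K,K'$ be independent with $P(K=k)=P(K'=k)=w^k/(k!\,\Gamma(\nu+k)S_\vartheta(w))$. This is the conditional law of $N$ given $W=w$. We put $L=K+K'$, write $\langle\cdot\rangle$ for the expectation and set $a_\vartheta(w)=\langle\psi'(\nu+K)\rangle\le\psi'(\nu)$. Then $\langle K\rangle\le w/\nu$, and termwise differentiation gives
\begin{align}\label{eq:derivatives}
\partial_\vartheta\log S_\vartheta=-\langle\psi(\nu+K)\rangle,\qquad j_\vartheta=a_\vartheta-\Var\psi(\nu+K).
\end{align}

(i) For $|h|<\nu$, Vandermonde's identity shows
\begin{align*}
S_{\vartheta+h}(w)S_{\vartheta-h}(w)=\sum_{l=0}^\infty\binom{2\vartheta+2l}{l}\frac{w^l}{\Gamma(\nu+l+h)\Gamma(\nu+l-h)}.
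\end{align*}
At $h=0$ the $l$-th term equals $S_\vartheta(w)^2P(L=l)$. Differentiating twice at $h=0$, we obtain
\begin{align}\label{eq:j}
j_\vartheta(w)=\langle\psi'(\nu+L)\rangle>0 .
\end{align}
As $\psi'$ is strictly decreasing, $w\,\partial_wj_\vartheta=\Cov(\psi'(\nu+L),L)<0$.

(ii) Part (i) and \eqref{eq:cov} give $F_\vartheta'<0$. By \eqref{eq:j} we have $F_\vartheta(\lambda)=\E\psi'(\nu+N+N')$, where $N$ and $N'$ are dependent Poisson variables with mean $\lambda$. Convexity of $\psi'$ yields
$\psi'(\nu+2\lambda)\le F_\vartheta(\lambda)\le\E_\lambda\psi'(\nu+2N)$.
Now $1/x<\psi'(x)<1/x+1/x^2$ gives the lower bound, and also
\begin{align*}
\psi'(\nu+2N)\le\frac1{2(N+1)}+\frac C{(N+1)(N+2)}.
\end{align*}
The mean of the right-hand side is at most $1/(2\lambda)+C/\lambda^2$.

(iii) First, by (ii),
\begin{align}\label{eq:a}
\E_\lambda a_\vartheta(W)=\E_\lambda\psi'(\nu+N)\le C\min\{1,1/\lambda\}\le CF_\vartheta(\lambda).
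\end{align}
By \eqref{eq:derivatives} and \eqref{eq:j}, both $j_\vartheta$ and $\Var\psi(\nu+K)$ are at most $a_\vartheta$. The variances of $\psi'(\nu+K)$ and $\psi'(\nu+L)$ are at most $\psi'(\nu)a_\vartheta$, and $|\psi''|+\psi'''\le C\psi'$ on $[\nu,\infty)$. We apply the Cauchy--Schwarz inequality to
\begin{align*}
\partial_\vartheta a_\vartheta&=\langle\psi''(\nu+K)\rangle-\Cov\big(\psi'(\nu+K),\psi(\nu+K)\big),\\
\partial_\vartheta j_\vartheta&=\langle\psi''(\nu+L)\rangle-\Cov\big(\psi'(\nu+L),\psi(\nu+K)+\psi(\nu+K')\big)
\end{align*}
and get $|\partial_\theta a_\theta|+|\partial_\theta j_\theta|\le Ca_\theta$ uniformly in $\theta\in\Theta$. Gronwall's lemma gives $a_\theta\le Ca_\vartheta$ on $\Theta$, so \eqref{eq:a} bounds all terms involving $j$.

Next, $g_\vartheta(\lambda,Z)=\E_\lambda[\log Z-\psi(\nu+N)\mid Z]$, and given $N$ the cumulants of $\log Z$ are $\psi(\nu+N),\psi'(\nu+N),\dots$. Jensen's inequality and \eqref{eq:a} give
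\begin{align*}
\E_\lambda g_\vartheta(\lambda,Z)^4\le\E_\lambda\big[\psi'''(\nu+N)+3\psi'(\nu+N)^2\big]\le CF_\vartheta(\lambda).
\end{align*}
Finally, the Poincar\'e inequality $\Var_\lambda f(N)\le\lambda\E_\lambda(f(N+1)-f(N))^2$ for the Poisson law shows $\Var_\lambda(\log Z)\le\psi'(\nu)+\lambda\E_\lambda(\nu+N)^{-2}\le C$.
\end{proof}

In view of \eqref{eq:clock}, we measure the time consumed by a step through the expected increment of $\log V$, namely
\begin{align*}
m_\vartheta(\lambda)=\E_\lambda\log(Z/\lambda)=\E_\lambda\psi(\nu+N)-\log\lambda .
\end{align*}
This function is smooth, with $\partial_\vartheta m_\vartheta>0$, $m_\vartheta(0+)=\infty$ and $m_\vartheta(\infty)=0$. We call a pair $(\vartheta,c)$ with $\vartheta>-1$ \emph{admissible} if $c>0$, or if $c=0$ and $\vartheta<0$.

\begin{lemma}\label{lem:m}
With $q(s)=1-(1-s)^\vartheta1_{\{s<1\}}$ we have
\begin{align}\label{eq:m}
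m_\vartheta(\lambda)=\int_0^\infty e^{-\lambda s}\frac{q(s)}s\diff s,\qquad\lim_{\lambda\to\infty}\lambda m_\vartheta(\lambda)=\vartheta .
\end{align}
For admissible $(\vartheta,c)$ the equation $m_\vartheta(\lambda)=c$ has exactly one solution $\lambda^*=\lambda(\vartheta,c)$, and it is continuous in $(\vartheta,c)$. Moreover, $m_\vartheta'(\lambda^*)<0$ and
\begin{align}\label{eq:tangent_m}
m_\vartheta(\lambda)>c+m_\vartheta'(\lambda^*)(\lambda-\lambda^*)\qquad\text{for }\lambda\ne\lambda^*.
\end{align}
\end{lemma}
\begin{proof}
We drop the index $\vartheta$. Differentiating the Poisson weights gives
\begin{align*}
m'(\lambda)=\E_\lambda\frac1{\nu+N}-\frac1\lambda=\int_0^1(1-s)^\vartheta e^{-\lambda s}\diff s-\frac1\lambda=-\int_0^\infty e^{-\lambda s}q(s)\diff s .
\end{align*}
Integration over $(\lambda,\infty)$ yields the formula for $m$. The limit follows from $q(s)/s\to\vartheta$ as $s\to0$.

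If $\vartheta\ge0$, then $q\ge0$. So $m'<0<m''$, which gives existence, uniqueness and \eqref{eq:tangent_m}. If $\vartheta<0$, then $(s-1)q(s)>0$ for $s\ne1$, and hence $m+m'<0<m'+m''$. By the first inequality, $m'<0$ wherever $m\ge0$. Since $m$ is eventually negative, it takes each value $c\ge0$ exactly once. By the second inequality, $m''>0$ wherever $m'=m'(\lambda^*)$. Thus $m'(\lambda)-m'(\lambda^*)$ has the sign of $\lambda-\lambda^*$, which gives \eqref{eq:tangent_m}. In both cases continuity follows from the implicit function theorem.
\end{proof}

\section{Martingale estimating functions based on arbitrary schemes}
For a scheme of size $n$, the martingale estimating function $\sum_i(Z_i-\Lambda_i-\vartheta-1)$ has the root
\begin{align*}
\widetilde\vartheta_n=\frac1n\sum_{i=1}^n(Z_i-\Lambda_i)-1=\frac\alpha n\sum_{i=1}^n\frac{X_{\tau_i}^2-e^{-2\alpha\delta_i}X_{\tau_{i-1}}^2}{1-e^{-2\alpha\delta_i}}-1 .
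\end{align*}
For $\tau_i=i\Delta$ this is the estimator of \cite[Theorem 3.1]{HW}. Our second estimating function is the score. Up to a term free of $\vartheta$, the log-likelihood is $\ell_n(\vartheta)=\sum_i\log p_\vartheta(\Lambda_i,Z_i)$. By Lemma \ref{lem:F}(i) its derivative
\begin{align*}
G_n(\vartheta)=\sum_ig_\vartheta(\Lambda_i,Z_i)
\end{align*}
is strictly decreasing. Let $\widehat\vartheta_n$ be its unique root, and put $\widehat\vartheta_n=-1$ if there is none. For the true value $\vartheta_0$ we write $F=F_{\vartheta_0}$ and
\begin{align*}
J_n=\sum_iF(\Lambda_i).
\end{align*}
By Lemma \ref{lem:F}(ii), $J_n$ lies between two positive multiples of the observable sum $\sum_i(1+\Lambda_i)^{-1}$. As usual, estimators $\theta_n$ are called regular at $\vartheta_0$ with rate $r_n$ if $r_n(\theta_n-\vartheta_0)-h$ has a limit law under $P_{\vartheta_0+h/r_n}$ which does not depend on $h\in\mathbb R$. In the following theorem the $n$-th scheme may have any deterministic size.

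\begin{theorem}\label{theo:general}
For every $\vartheta_0>-1$ and every sequence of sampling schemes the following holds under $P_{\vartheta_0}$.
\begin{itemize}
\item[(i)] If $J_n\to\infty$ in probability, then $\widehat\vartheta_n\to\vartheta_0$ in probability. Otherwise no sequence of estimators is consistent both at $\vartheta_0$ and at a second parameter value.
\item[(ii)] If $J_n/v_n\to1$ in probability for numbers $v_n\to\infty$, then $\xi_n=G_n(\vartheta_0)/\sqrt{v_n}\to N(0,1)$ in distribution and, uniformly for bounded $h$,
\begin{align}\label{eq:LAN}
\ell_n(\vartheta_0+h/\sqrt{v_n})-\ell_n(\vartheta_0)=h\xi_n-h^2/2+o_P(1).
\end{align}
Moreover, $\sqrt{v_n}(\widehat\vartheta_n-\vartheta_0)=\xi_n+o_P(1)$, and $\widehat\vartheta_n$ is regular.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\eta_i\ge0$ be adapted and let $\zeta_i$ be martingale differences such that $\E[\eta_i+\zeta_i^2\mid\cF_{i-1}]\le CF(\Lambda_i)$. Multiplying the $i$-th terms by the predictable indicator of $\{\sum_{l\le i}F(\Lambda_l)\le b\}$, we see that
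\begin{align}\label{eq:stop}
\E\Big[1_{\{J_n\le b\}}\Big(\sum_i\eta_i+\Big(\sum_i\zeta_i\Big)^2\Big)\Big]\le Cb,\qquad b>0.
\end{align}

(i) Let $\vartheta=\vartheta_0\pm\varepsilon>-1$ and $\rho(\lambda)=\int\sqrt{p_\vartheta p_{\vartheta_0}}\diff z$. Let $\bar z$ be the midpoint of the means of these two densities. The Cauchy--Schwarz inequality gives
\begin{align*}
\varepsilon^2=\Big(\int(z-\bar z)(p_\vartheta-p_{\vartheta_0})\diff z\Big)^2\le4(1-\rho(\lambda))\int(z-\bar z)^2(p_\vartheta+p_{\vartheta_0})\diff z .
\end{align*}
The last integral is at most $C(1+\lambda)$, so $\rho(\lambda)\le e^{-\kappa F(\lambda)}$ for some $\kappa>0$. Successive conditioning yields $\E\exp\{(\ell_n(\vartheta)-\ell_n(\vartheta_0))/2+\kappa J_n\}\le1$. As $\ell_n$ is concave, we conclude
\begin{align*}
P_{\vartheta_0}(|\widehat\vartheta_n-\vartheta_0|\ge\varepsilon,\ J_n\ge b)\le2e^{-\kappa b},
\end{align*}
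which proves the first claim.

Now suppose that, for some $b$, the probability $P_{\vartheta_0}(J_n\le b)$ stays away from zero along a subsequence, and let $\vartheta_1\ne\vartheta_0$. By Taylor's formula, Lemma \ref{lem:F}(iii) and \eqref{eq:stop}, the variables $1_{\{J_n\le b\}}|\ell_n(\vartheta_1)-\ell_n(\vartheta_0)|$ have bounded means. So for some $\kappa>0$ there are, along the subsequence, events of $P_{\vartheta_0}$-probability at least $\kappa$ on which the likelihood ratio is at least $\kappa$. An estimator which is consistent at $\vartheta_0$ then lies within $|\vartheta_1-\vartheta_0|/2$ of $\vartheta_0$ with $P_{\vartheta_1}$-probability at least $\kappa^2-o(1)$. Hence it is not consistent at $\vartheta_1$.

(ii) The conditional variances of the summands of $\xi_n$ add up to $J_n/v_n$. Their conditional fourth moments add up to at most $CJ_n/v_n^2$. The martingale central limit theorem \cite[Corollary 3.1]{HH} therefore gives $\xi_n\to N(0,1)$. By Lemma \ref{lem:F}(iii) and \eqref{eq:stop} with $b=2v_n$,
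\begin{align*}
G_n'(\vartheta_0)=-J_n+O_P(\sqrt{v_n}),\qquad\sup_{\Theta}|G_n''|=O_P(v_n)
\end{align*}
for a compact interval $\Theta$ around $\vartheta_0$. Thus $G_n(\vartheta_0+h/\sqrt{v_n})/\sqrt{v_n}=\xi_n-h+o_P(1)$ uniformly for bounded $h$. Integration in $h$ gives \eqref{eq:LAN}, and the monotonicity of $G_n$ gives the expansion of its root. Regularity follows from Le Cam's third lemma.
\end{proof}

For $\tau_i=i\Delta$ we recover the known benchmark. Under the invariant law, $\alpha X^2$ is gamma distributed with shape $\nu$ and scale one. Let $\Lambda$ be such a variable divided by $e^{2\alpha\Delta}-1$. By the ergodic theorem and Theorem \ref{theo:general}(ii), the efficiency bound for equidistant observations is
\begin{align*}
\sigma^2_{\eq}=1/\E F_\vartheta(\Lambda).
\end{align*}
We also note that
\begin{align}\label{eq:equi}
\nu+2\E\Lambda=\nu\coth(\alpha\Delta),\qquad\E m_\vartheta(\Lambda)=2\alpha\Delta .
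\end{align}
The second identity is the stationary mean of $\log(Z_1/\Lambda_1)=2\alpha\Delta+\log X_\Delta^2-\log X_0^2$.

\section{Information versus observation time}
A step with $\Lambda_i=\lambda$ earns the information $F_\vartheta(\lambda)$ and costs $m_\vartheta(\lambda)$. We now show that, at a given average cost, mixing different values of $\lambda$ always loses information. The last step of the proof is the variation diminishing argument for exponential families, cf.\ \cite{Ka}.

\begin{theorem}\label{theo:tangent}
Let $(\vartheta,c)$ be admissible, $\lambda^*=\lambda(\vartheta,c)$ and $\gamma=F_\vartheta'(\lambda^*)/m_\vartheta'(\lambda^*)$. Then $\gamma>0$ and
\begin{align*}
d(\lambda):=F_\vartheta(\lambda^*)+\gamma\,(m_\vartheta(\lambda)-c)-F_\vartheta(\lambda)>0\qquad\text{for all }\lambda\ne\lambda^*.
\end{align*}
\end{theorem}
\begin{proof}
Lemmas \ref{lem:F} and \ref{lem:m} give $\gamma>0$. Write $I=I_\vartheta(2\sqrt w)$. At $w=\lambda z$ the score equals $\frac12\log(z/\lambda)+\partial_\vartheta\log I$, and it is centred. Also $j_\vartheta=-\partial^2_\vartheta\log I$. Hence
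\begin{align*}
F_\vartheta(\lambda)-\gamma m_\vartheta(\lambda)=\E_\lambda f(W),\qquad f:=-\partial_\vartheta^2\log I+2\gamma\,\partial_\vartheta\log I .
\end{align*}

\textbf{Step 1:} We show that $f$ increases strictly up to some point of $(0,\infty]$ and decreases strictly afterwards.

Let a dot denote the operator $2w\,\partial_w$, and put $u=\dot I/I$, $u_1=\partial_\vartheta u$ and $u_2=\partial_\vartheta^2u$. Then
\begin{align*}
\dot f=2\gamma u_1-u_2 .
\end{align*}
With $K$ as in the proof of Lemma \ref{lem:F} we have $u=\vartheta+2\langle K\rangle$ and $\dot u=4\Var K>0$. By part (i) of that lemma, $u_2=-2w\,\partial_wj_\vartheta>0$. Bessel's equation $\ddot I=(4w+\vartheta^2)I$ gives $\dot u=4w+\vartheta^2-u^2$, and differentiation in $\vartheta$ yields
\begin{align*}
\dot u_1=2\vartheta-2uu_1,\qquad\dot u_2=2-2u_1^2-2uu_2 .
\end{align*}
Put $D=u_1(1-u_1^2)-\vartheta u_2$. The last two equations imply
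\begin{gather*}
u_1\dot u_2-\dot u_1u_2=2D,\\
\dot D+2uD=(1-3u_1^2)\dot u_1-(1-u_1^2)(2\vartheta-2uu_1)=-2u_1^2\dot u_1 .
\end{gather*}
Using $I^2$ as an integrating factor, we arrive at
\begin{align}\label{eq:three}
(I^2u_1)^{\textstyle\cdot}=2\vartheta I^2,\qquad
(I^2\dot u_1)^{\textstyle\cdot}=-2I^2\dot u\,u_1,\qquad
(I^2D)^{\textstyle\cdot}=-2I^2u_1^2\dot u_1 .
\end{align}
The function $u-\vartheta=2wS_\vartheta'(w)/S_\vartheta(w)$ is analytic in $(\vartheta,w)$ near $w=0$ and vanishes there. Hence $u_1-1$, $\dot u_1$, $u_2$ and $D$ are $O(w)$ as $w\to0$. Since $I^2=O(w^\vartheta)$ and $\vartheta>-1$, both $I^2\dot u_1$ and $I^2D$ tend to zero.

By the first identity in \eqref{eq:three}, $I^2u_1$ is monotone, and it is positive near zero. So there is $w_0\in(0,\infty]$ with $u_1>0$ on $(0,w_0)$ and $u_1\le0$ on $[w_0,\infty)$. On $[w_0,\infty)$ we have $\dot f<0$. On $(0,w_0)$ the second identity gives $\dot u_1<0$, and then the third gives $D>0$. Thus $u_2/u_1$ increases strictly from zero on this interval. Consequently $\dot f=u_1(2\gamma-u_2/u_1)$ is positive at first and vanishes at most once, after which it is negative. This proves the claim.

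\textbf{Step 2:} Put $f_*=f-\E_{\lambda^*}f(W)$. By \eqref{eq:cov} and the choice of $\gamma$,
\begin{align}\label{eq:orth}
\E_{\lambda^*}[f_*(W)A(W)]=0\qquad\text{for every affine function }A.
\end{align}
By Step 1, the set $\{f_*>0\}$ is a non-empty interval $(w_1,w_2)\ne(0,\infty)$, and $f_*<0$ outside its closure. If only one endpoint $w'$ were in $(0,\infty)$, then $f_*(w)(w-w')$ would have constant sign, contradicting \eqref{eq:orth}. Hence $0<w_1<w_2<\infty$.

Let $\lambda\ne\lambda^*$. By \eqref{eq:expfam}, the ratio $R(w)$ of the densities of $W$ under $\lambda$ and $\lambda^*$ is a positive multiple of $e^{(1/\lambda^*-1/\lambda)w}$, so it is strictly convex. Let $A$ be the affine function which agrees with $R$ at $w_1$ and $w_2$. Then $f_*(R-A)<0$ except at these two points, and \eqref{eq:orth} gives
\begin{equation*}
-d(\lambda)=\E_\lambda f_*(W)=\E_{\lambda^*}\big[f_*(W)(R(W)-A(W))\big]<0.\qedhere
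\end{equation*}
\end{proof}

For admissible $(\vartheta,2\alpha\Delta)$ we now define
\begin{align}\label{eq:sigma}
\lambda^*=\lambda(\vartheta,2\alpha\Delta),\qquad\sigma_*^2=1/F_\vartheta(\lambda^*),\qquad\widetilde\sigma_*^2=\vartheta+1+2\lambda^* .
\end{align}

\begin{corollary}\label{cor:compare}
The inequalities \eqref{eq:order} hold for all $\vartheta>-1$ and $\Delta>0$. The difference $\widetilde\sigma_*^2-\sigma_*^2$ is bounded in $\Delta$. As $\Delta\to0$ we have, with some $\kappa>0$,
\begin{itemize}
\item[(i)] $\sigma_*^2\sim\vartheta/(\alpha\Delta)$ if $\vartheta>0$,
\item[(ii)] $\sigma_*^2\sim2\log(1/\Delta)$ and $\sigma_{\eq}^2\ge\kappa/(\Delta\log(1/\Delta))$ if $\vartheta=0$,
\item[(iii)] $\sigma_*^2\to1/F_\vartheta(\lambda(\vartheta,0))<\infty$ and $\sigma_{\eq}^2\ge\kappa\Delta^{-(\vartheta+1)}$ if $\vartheta<0$.
\end{itemize}
\end{corollary}
\begin{proof}
We insert the variable $\Lambda$ of \eqref{eq:equi} into Theorem \ref{theo:tangent} and into \eqref{eq:tangent_m}, and take expectations. This gives $\E F_\vartheta(\Lambda)<F_\vartheta(\lambda^*)$ and $\lambda^*<\E\Lambda$, that is, $\sigma_*^2<\sigma^2_{\eq}$ and $\widetilde\sigma_*^2<\nu\coth(\alpha\Delta)$. The other two inequalities follow from $F_\vartheta(\lambda)>1/(\nu+2\lambda)$ and Jensen's inequality.

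Lemma \ref{lem:F}(ii) shows $2\lambda-C\le1/F_\vartheta(\lambda)<\nu+2\lambda$, so the difference is bounded. As $\Delta\to0$, \eqref{eq:m} gives $\lambda^*\sim\vartheta/(2\alpha\Delta)$ for $\vartheta>0$. For $\vartheta=0$ it gives $m_0(\lambda)=\int_\lambda^\infty e^{-s}s^{-1}\diff s\sim e^{-\lambda}/\lambda$, hence $\lambda^*\sim\log(1/\Delta)$. For $\vartheta<0$ we use the continuity in Lemma \ref{lem:m}. Finally, with $\varepsilon=e^{2\alpha\Delta}-1$,
\begin{align*}
\E F_\vartheta(\Lambda)\le C\int_0^\infty\frac{\varepsilon}{\varepsilon+x}\,x^\vartheta e^{-x}\diff x .
\end{align*}
This is $O(\varepsilon\log(1/\varepsilon))$ for $\vartheta=0$ and $O(\varepsilon^{\vartheta+1})$ for $\vartheta<0$.
\end{proof}

\section{Estimators based on optimal observation times}
We have $n$ observations at our disposal, all of which must lie in $[0,T_n]$. Throughout this section we assume
\begin{align*}
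T_n\to\infty,\qquad T_n/n\to\Delta\in[0,\infty).
\end{align*}
The window of \cite{HW} is $T_n=n\Delta$. Theorem \ref{theo:tangent} suggests keeping $\Lambda_i$ equal to $\lambda^*$. Since $\lambda^*$ is unknown, we estimate it first, with a small bias which keeps the scheme inside the window.

Put $k=\lfloor\sqrt{T_n}\rfloor$ and $c_n=2\alpha(T_n-2k)/n$, and let $n$ be so large that $1\le k<n$ and $c_n>0$. We observe at $\tau_i=i$ for $i\le k$ and compute
\begin{align*}
\bar\vartheta=\max\{\widetilde\vartheta_k,-1\}+k^{-1/4},\qquad\bar\lambda=\lambda(\bar\vartheta,c_n).
\end{align*}
For $k<i\le n$ we take
\begin{align}\label{eq:scheme}
\tau_i=\tau_{i-1}+\frac1{2\alpha}\log\Big(1+\frac{\alpha X_{\tau_{i-1}}^2}{\bar\lambda}\Big)
\end{align}
if this is smaller than $T_n$, and $\tau_i=(\tau_{i-1}+T_n)/2$ otherwise. We call this the \emph{two-stage scheme}. It does not involve the true parameter, and it always satisfies $\tau_n<T_n$.

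\begin{theorem}\label{theo:main}
Let $\vartheta_0>-1$, and assume $\Delta>0$ or $\vartheta_0<0$. Define $\lambda^*$, $\sigma_*^2$ and $\widetilde\sigma_*^2$ by \eqref{eq:sigma} with $\vartheta=\vartheta_0$.
\begin{itemize}
\item[(i)] For the two-stage scheme, $\widehat\vartheta_n$ and $\widetilde\vartheta_n$ are consistent, $\widehat\vartheta_n$ is regular, and
\begin{align*}
\sqrt n(\widehat\vartheta_n-\vartheta_0)\to N(0,\sigma_*^2),\qquad\sqrt n(\widetilde\vartheta_n-\vartheta_0)\to N(0,\widetilde\sigma_*^2)
\end{align*}
in distribution under $P_{\vartheta_0}$.
\item[(ii)] For all schemes of size $n$ with $\tau_n\le T_n$, all estimators $\theta_n$ based on them and every continuous non-decreasing $\mathcal L:[0,\infty)\to[0,\infty)$,
\begin{align*}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta-\vartheta_0|\le b/\sqrt n}\E_\vartheta\,\mathcal L\big(\sqrt n\,|\theta_n-\vartheta|\big)\ge\E\,\mathcal L(\sigma_*|\xi|),
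\end{align*}
where $\xi$ is standard normal and $\E_\vartheta$ refers to $P_\vartheta$.
\end{itemize}
In the remaining case $\Delta=0$, $\vartheta_0\ge0$, the bound in (ii) holds with any positive number in place of $\sigma_*$, so the rate $\sqrt n$ is impossible.
\end{theorem}
\begin{proof}
We write $m=m_{\vartheta_0}$, $\nu=\vartheta_0+1$, $c=2\alpha\Delta$ and $F^*=F(\lambda^*)$, and we work under $P_{\vartheta_0}$.

\textbf{Step 1:} \emph{The pilot estimate.} We have $k\to\infty$, $k/n\to0$ and $c_n\to c$. Since $\sup_t\E X_t^2<\infty$,
\begin{align*}
\E(\widetilde\vartheta_k-\vartheta_0)^2=k^{-2}\sum_{i\le k}(\nu+2\E\Lambda_i)=O(1/k).
\end{align*}
Hence $\bar\vartheta=\vartheta_0+k^{-1/4}(1+o_P(1))$, and Lemma \ref{lem:m} gives $\bar\lambda\to\lambda^*$ in probability. The derivative $\partial_\vartheta m_\vartheta$ is positive and continuous, and $m_{\bar\vartheta}(\bar\lambda)=c_n$. So there is $\kappa>0$ such that, with probability tending to one,
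\begin{align}\label{eq:margin}
m(\bar\lambda)\le c_n-2\varepsilon_n,\qquad\varepsilon_n:=\kappa k^{-1/4}.
\end{align}

\textbf{Step 2:} \emph{The window suffices.} Consider the scheme which uses \eqref{eq:scheme} for all $i>k$, regardless of $T_n$. Then $\Lambda_i=\bar\lambda$ for $i>k$. Given $\cF_k$, the variables $Z_{k+1},\dots,Z_n$ are independent with density $p_{\vartheta_0}(\bar\lambda,\cdot)$. By \eqref{eq:clock},
\begin{align*}
\log(V_{k+l}/V_k)=l\,m(\bar\lambda)+M_l,
\end{align*}
where $M$ is a martingale. Its increments have variance at most $C$ by Lemma \ref{lem:F}(iii). The H\'ajek--R\'enyi inequality yields
\begin{align*}
P\big(M_l\ge\sqrt k+\varepsilon_nl\text{ for some }l\big)\le\sum_{l\ge1}\frac C{(\sqrt k+\varepsilon_nl)^2}\le\frac C{\sqrt k\,\varepsilon_n}\to0 .
\end{align*}
Together with \eqref{eq:margin} and $c_n>0$, this shows that, with probability tending to one, $V_{k+l}\le V_k\exp(nc_n+\sqrt k-\varepsilon_nl)$ for all $0\le l\le n-k$. On this event the second identity in \eqref{eq:clock} gives
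\begin{align*}
e^{2\alpha\tau_n}&=e^{2\alpha k}+\sum_{l=0}^{n-k-1}\frac{V_{k+l}}{\bar\lambda}\le e^{2\alpha k+nc_n+\sqrt k}\Big(1+\frac{\alpha X_k^2}{\bar\lambda(1-e^{-\varepsilon_n})}\Big)\\
&=e^{2\alpha T_n}\,e^{-2\alpha k+\sqrt k}\,O_P(k^{1/4}).
\end{align*}
So $\tau_n<T_n$ with probability tending to one, and in that case the scheme coincides with the two-stage scheme.

\textbf{Step 3:} \emph{Proof of (i).} Since $F$ is bounded and continuous, Steps 1 and 2 give $J_n/n\to F^*$ in probability for the two-stage scheme. Theorem \ref{theo:general}(ii) with $v_n=nF^*$ proves the assertions on $\widehat\vartheta_n$. For $\widetilde\vartheta_n$ we may use the scheme of Step 2, for which
\begin{align*}
\sqrt n(\widetilde\vartheta_n-\vartheta_0)=O_P(\sqrt{k/n})+\frac1{\sqrt n}\sum_{i>k}(Z_i-\bar\lambda-\nu).
\end{align*}
Given $\cF_k$, the summands are independent and centred with variance $\nu+2\bar\lambda\to\widetilde\sigma_*^2$, and their fourth moment is a polynomial in $\bar\lambda$. Lyapunov's theorem, applied conditionally, completes the proof of (i).

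\textbf{Step 4:} \emph{The information of an arbitrary scheme.} Now let the scheme be arbitrary with $\tau_n\le T_n$. By \eqref{eq:clock},
\begin{align*}
\E[V_i\mid\cF_{i-1}]=V_{i-1}+\nu\,(e^{2\alpha\tau_i}-e^{2\alpha\tau_{i-1}}),
\end{align*}
so $\E V_n\le\alpha x_0^2+\nu e^{2\alpha T_n}$. Moreover, $\log(V_n/V_0)-\sum_im(\Lambda_i)$ is a sum of $n$ martingale differences with bounded variances. By Markov's inequality, $\sum_im(\Lambda_i)\le2\alpha T_n+O_P(\sqrt n)$. With $d\ge0$ and $\gamma>0$ from Theorem \ref{theo:tangent}, we obtain
\begin{align}\label{eq:budget}
\frac{J_n}n+\frac1n\sum_{i=1}^nd(\Lambda_i)=F^*+\gamma\Big(\frac1n\sum_{i=1}^nm(\Lambda_i)-c\Big)\le F^*+o_P(1).
\end{align}

\textbf{Step 5:} \emph{Proof of (ii).} The ratio $J_n/n$ need not converge. We therefore add observations until the information reaches its bound, a device also used for adaptive experiments in \cite{Ar}. By Lemma \ref{lem:F}(ii), $F$ is a continuous bijection from $[\lambda^*,\infty)$ onto $(0,F^*]$. Hence
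\begin{align*}
F(\lambda')=\max\{F^*-J_n/n,\ F^*/n\}
\end{align*}
defines an $\cF_n$-measurable $\lambda'$. We append $n$ observations with $\Lambda_i=\lambda'$, ignoring the window. As $\vartheta_0$ is a fixed number, this is a sampling scheme of size $2n$. Its information is
\begin{align*}
J_n+nF(\lambda')=\max\{nF^*,J_n+F^*\}=nF^*(1+o_P(1))
\end{align*}
by \eqref{eq:budget}. By Theorem \ref{theo:general}(ii), the extended experiments satisfy \eqref{eq:LAN} with $v_n=n/\sigma_*^2$. For experiments with this expansion, the local asymptotic minimax theorem of H\'ajek and Le Cam states that every sequence of estimators obeys the inequality in (ii), cf.\ \cite[Theorem 3.11.5]{VW}. In particular it applies to $\theta_n$, which ignores the appended data.

Finally, let $\Delta=0$ and $\vartheta_0\ge0$. For each $\Delta'>0$ we eventually have $T_n\le n\Delta'$, so (ii) holds with the variance belonging to $\Delta'$. By Corollary \ref{cor:compare} this variance tends to infinity as $\Delta'\to0$.
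\end{proof}

The optimal scheme is essentially unique.

\begin{theorem}\label{theo:unique}
Let $\Delta>0$ or $\vartheta_0<0$. Schemes of size $n$ with $\tau_n\le T_n$ admit estimators which are regular at $\vartheta_0$ with rate $\sqrt n$ and limit $N(0,\sigma_*^2)$ if and only if, for every $\varepsilon>0$,
\begin{align}\label{eq:conc}
\frac1n\,\#\{i\le n:|\Lambda_i-\lambda^*|>\varepsilon\}\to0\quad\text{in $P_{\vartheta_0}$-probability.}
\end{align}
This condition fails for every choice of deterministic observation times.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. Condition \eqref{eq:conc} implies $J_n/n\to F^*$, so $\widehat\vartheta_n$ has the required properties by Theorem \ref{theo:general}(ii).

\textbf{Step 1:} Conversely, let $\theta_n$ have these properties, and let $G_n^+$ be the score at $\vartheta_0$ of the appended observations. Under \eqref{eq:LAN}, a regular estimator with the optimal normal limit satisfies $\sqrt{v_n}(\theta_n-\vartheta_0)=\xi_n+o_P(1)$. This is the equality case of the convolution theorem, cf.\ \cite[Chapter 7]{Ho}. In the extended experiments it reads
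\begin{align*}
\sqrt n(\theta_n-\vartheta_0)=\sigma_*^2\,(G_n(\vartheta_0)+G_n^+)/\sqrt n+o_P(1).
\end{align*}
So $G_n^+/\sqrt n$ differs by $o_P(1)$ from an $\cF_n$-measurable variable. Hence the modulus of its conditional characteristic function at the point $1$ tends to one in probability. On the other hand, given $\cF_n$, $G_n^+$ is a sum of $n$ independent centred variables with variance $F(\lambda')$ and uniformly bounded fourth moments. The modulus therefore equals $e^{-F(\lambda')/2}+o(1)$. Thus $F(\lambda')\to0$, and \eqref{eq:budget} gives $n^{-1}\sum_id(\Lambda_i)\to0$ in probability.

The function $d$ is continuous and positive away from $\lambda^*$, with $d(0+)=\infty$. So \eqref{eq:conc} follows once we know that $d(\infty)=F^*-\gamma c>0$. This is clear for $c=0$. For $c>0$ let $\lambda_1=\lambda(\vartheta_0,c/2)$. We evaluate Theorem \ref{theo:tangent} for the level $c/2$ at $\lambda^*$ and at $\lambda\to\infty$. Adding the two inequalities gives $F(\lambda_1)\ge F^*/2$, and hence $0<d(\lambda_1)\le(F^*-\gamma c)/2$.

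\textbf{Step 2:} Let the times be deterministic and $A=[\lambda^*/2,2\lambda^*]$. We show that $P(\Lambda_i\notin A)$ is uniformly bounded away from zero for all but $o(n)$ indices, which contradicts \eqref{eq:conc}. If $\tau_{i-1}\ge1$, we use the term $N=0$ in the Poisson mixture for $X^2_{\tau_{i-1}}$. It shows that the law of $\Lambda_i$ dominates $\exp(-\alpha x_0^2/(e^{2\alpha}-1))$ times a gamma law with shape $\nu$. The mass of such a law outside $A$ is bounded away from zero uniformly in the scale. If $\tau_{i-1}<1$ and $\delta_i\le n^{-1/2}$, then $\Lambda_i\ge\alpha\min_{t\le1}X_t^2/(e^{2\alpha/\sqrt n}-1)$. Hence $P(\Lambda_i\notin A)\ge P(\min_{t\le1}X_t>0)-o(1)$, and the last probability is positive. At most $\sqrt n+1$ indices remain.
\end{proof}

To see the size of the gain, take $\vartheta=0$ and $\alpha\Delta=0.01$. The variance in \cite[Theorem 3.1]{HW} is $\coth(0.01)>100$. With $\rho=e^{-0.02}$, Lemma \ref{lem:F}(ii) and $\psi'(1+x)<1/x$ give
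\begin{align*}
\frac1{\sigma^2_{\eq}}\le(1-\rho)\sum_{l=0}^\infty\rho^l\psi'(1+2l)\le(1-\rho)\Big(\frac{\pi^2}6+\frac12\log\frac1{1-\rho}\Big),
\end{align*}
so $\sigma^2_{\eq}>14$. Since $m_0(2.7)<0.02$, we have $\sigma_*^2<\widetilde\sigma_*^2<6.4$. Here the explicit estimator with optimal times has less than half the variance of the maximum likelihood estimator with equidistant times.

For the Bessel process $Y$ itself, \eqref{eq:scheme} becomes the rule $t_i=t_{i-1}+Y_{t_{i-1}}^2/(2\bar\lambda)$. In \cite{HW} the rate $\sqrt n$ is obtained by following $Y$ over a period which is exponential in $n$. By Theorem \ref{theo:main} this is unavoidable for $\vartheta\ge0$, whereas for $\vartheta<0$ any period tending to infinity suffices. The latter uses that we impose no minimal distance between observations. For $\Delta=0$ and $\vartheta\ge0$ we have only excluded the rate $\sqrt n$, and we do not determine the optimal slower rate here.

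\end{document}
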